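\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\clip}{\mathsf{clip}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\alg}[1]{\textsf{#1}}

\title{Clip21 Without Tuning:\\ A Cube-Root Law for Error Feedback with Gradient Clipping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\alg{Clip21-GD} removes the bias of distributed gradient clipping and attains the $\cO(1/K)$ rate of gradient descent on smooth nonconvex problems. Unlike gradient descent, it is analyzed with a stepsize that depends on the starting point. We ask what the method can achieve with a stepsize sequence fixed in advance, and prove that the optimal exponent drops from $1$ to exactly $1/3$. For any $\omega_K\to\infty$, a staircase schedule gives a squared gradient norm of $\cO(\omega_KK^{-1/3})$ on every smooth instance. No schedule gives $\cO(K^{-1/3})$, and knowing the smoothness constant does not improve the exponent. We also characterize the non-increasing schedules that converge on every instance. Finally, the instability survives convexity: for every constant stepsize, and for every stepsize decaying like $k^{-p}$ with $p<1$, the method can diverge on a fixed least-squares problem whose clients share a minimizer and have condition number arbitrarily close to $1$.
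\end{abstract}

\section{Introduction}

Private training limits the influence of each participant by clipping the vector it contributes \cite{abadi}. An average of clipped gradients need not be a descent direction \cite{chen,clip21}. Khirirat et al.~\cite{clip21} repaired this by treating clipping like a compressor and applying the error feedback mechanism \alg{EF21} \cite{ef21}. We study a property of \alg{EF21} that is lost in this transfer: having one stepsize that works from every starting point.

\subsection{The problem}
We consider
\[
\min_{x\in\R^d}\Big[f(x):=\frac1n\sum_{i=1}^nf_i(x)\Big],
\]
where every $f_i$ has an $L$-Lipschitz gradient and $f_{\inf}:=\inf f>-\infty$. These functions and a starting point $x_0$ form an \emph{$L$-smooth instance}. An \emph{instance} is an $L$-smooth instance for some $L$. We write
\[
F_0:=f(x_0)-f_{\inf},\qquad B:=\max_i\norm{\nabla f_i(x_0)},\qquad E_K:=\min_{k<K}\norm{\nabla f(x_k)}^2 .
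\]

\subsection{Optimization with \alg{Clip21-GD}}
Let $\clip_\tau$ be the Euclidean projection onto the ball of radius $\tau>0$ around the origin. Starting from the shifts $v^i_{-1}=0$, \alg{Clip21-GD} iterates
\begin{equation}\label{eq:method}
v_k^i=v_{k-1}^i+\clip_\tau\big(\nabla f_i(x_k)-v_{k-1}^i\big),\qquad
v_k=\frac1n\sum_{i=1}^nv_k^i,\qquad x_{k+1}=x_k-\gamma_kv_k .
\end{equation}
Clipping is \emph{inactive} at step $k$ if $\norm{\nabla f_i(x_k)-v^i_{k-1}}\le\tau$ for all $i$. The step is then a step of gradient descent (\alg{GD}).

A \emph{schedule} is an infinite sequence $\gamma_k\ge0$ chosen before the instance. Two sums govern its behavior:
\[
\Gamma_K:=\sum_{k<K}\gamma_k,\qquad D_K:=\sum_{k<K}(k+1)\gamma_k .
\]

\subsection{Convergence with a tuned stepsize}
The main theorem of \cite{clip21} gives
\begin{equation}\label{eq:old}
E_K=\cO\Big(\Big[\Big(1+\frac B\tau\Big)\max\{LF_0,B^2\}+\frac{L^2F_0^2}{\tau^2}\Big]\frac1K\Big)
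\end{equation}
for a constant stepsize that depends on $B$ and $F_0$ and is at most of order $\tau^2/(L^2F_0)$. The stepsizes of \alg{GD} and \alg{EF21} involve neither quantity. The regression experiments in \cite{clip21} succeed with stepsizes of order $1/L$ even for $\tau=0.01$. One might therefore suspect that the dependence on $x_0$ comes from the proof, or that a slowly decreasing stepsize would remove it.

\subsection{Divergence with an untuned stepsize}
A simple example rules out both possibilities.

\begin{example}\label{ex}
Let $d=1$, $f_1(x)=f_2(x)=-\frac L6x^2$ and $f_3(x)=\frac L2x^2$, so that $f(x)=\frac L{18}x^2$. As long as $Lx_k\ge3\tau(k+1)$, the shifts are $v_k^1=v_k^2=-\tau(k+1)$ and $v_k^3=\tau(k+1)$, and hence $x_{k+1}=x_k+\gamma_k\tau(k+1)/3$. By induction, if
\begin{equation}\label{eq:ex}
\frac{Lx_0}\tau+\frac{LD_k}3\ge3(k+1)\qquad\text{for all }k\ge0,
\end{equation}
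then $x_k=x_0+\tau D_k/3\to\infty$. For $\gamma_k=c(k+1)^{-p}$ with $c>0$ and $0\le p<1$, condition \eqref{eq:ex} holds for all large $x_0$.
\end{example}

This leads to our question: \emph{which schedules make \alg{Clip21-GD} converge from every starting point, and how fast can the best of them be?}

\section{Summary of Contributions}

Table~\ref{tab} compares our rates with the known ones. When we state a rate for a schedule, the constant in $\cO(\cdot)$ may depend on the instance and on $\tau$. Our lower bounds allow this too: each uses one instance for all $K$.

\begin{table}[t]
\centering\small
\caption{Rates for $E_K$ on smooth nonconvex problems. Here $\alpha$ is the contraction parameter of the compressor, and $\omega_K\to\infty$ arbitrarily slowly.}\label{tab}
\begin{tabular}{llll}
\toprule
Method & Stepsizes may depend on & Rate & Source\\
\midrule
\alg{EF21} & $L,\alpha$ & $\cO(1/K)$ & \cite{ef21}\\
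\alg{Clip21-GD} & $L,\tau$, data at $x_0$ & $\cO(1/K)$ & \cite{clip21}\\
\alg{Clip21-SGD2M} (exact gradients) & $L,\tau$, data at $x_0$ & $\cO(1/K)$ & \cite{islamov}\\
\midrule
\alg{Clip21-GD}, staircase schedule & nothing & $\cO(\omega_KK^{-1/3})$ & Thm~\ref{thm:main}(i)\\
\alg{Clip21-GD}, any schedule & $\tau$ & not $\cO(K^{-1/3})$ & Thm~\ref{thm:main}(ii)\\
\alg{Clip21-GD}, any schedule & $L,\tau$ & not $\cO(K^{-1/3}/\omega_K)$ & Thm~\ref{thm:main}(iii)\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Global convergence: an exact criterion}
A non-increasing schedule gives $E_K\to0$ on every instance if and only if
\[
\Gamma_K\to\infty\qquad\text{and}\qquad\liminf_{K\to\infty}D_K/K=0
\]
(Theorem~\ref{thm:criterion}). No power law satisfies both conditions. If $L$ is known, the only power law that works is $\gamma_k=c/(k+1)$ with $c=\cO(1/L)$, and its rate is $1/\log K$.

\subsection{The optimal rate: a cube-root law}
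The criterion contains only a lower limit, which leaves room for schedules with long plateaus and rare, deep drops. These attain the rate $K^{-1/3}$ up to an arbitrarily slowly growing factor. Our main result, Theorem~\ref{thm:main}, shows that this cannot be improved by any schedule, monotone or not, bounded or not. The lower bound uses two clients whose messages cancel exactly while their losses add up to a steep hill.

\subsection{Extension 1: Convex clients}
Example~\ref{ex} uses concave clients. Theorem~\ref{thm:convex} proves divergence for strongly convex clients with a common minimizer and condition number arbitrarily close to $1$, including quadratic ones. It covers all stepsizes with $\gamma_k\ge C/k$ for large $k$, even adaptively chosen ones. Clipped \alg{GD} without error feedback converges on the same instances.

\subsection{Extension 2: The sharp constant stepsize}
The largest constant stepsize that is safe in the worst case has order $\tau/(L\max\{\tau,B,\sqrt{LF_0}\})$ (Corollary~\ref{cor:constant}). For small $\tau$, this replaces the term $(LF_0)^2/\tau^2$ in \eqref{eq:old} by $(LF_0)^{3/2}/\tau$.

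\section{Related Work}

\subsection{Relation to literature on clipping with error feedback}
The closest work is \cite{clip21}. We take from it the recursion \eqref{eq:res} and the idea that clipping eventually switches off. Islamov et al.~\cite{islamov} show that a stochastic version of the method can fail because of gradient noise. They propose \alg{Clip21-SGD2M}, whose analysis with exact gradients uses a stepsize of at most $\tau/(12LB)$. Shulgin et al.~\cite{shulgin} replace clipping by smoothed normalization and also normalize the server step. Their bound contains the initial error of the shifts as an additive term. To our knowledge, no earlier work gives a necessary stepsize condition for \eqref{eq:method} beyond those inherited from \alg{GD}, or a guarantee for stepsizes independent of $x_0$.

\subsection{Relation to literature on compression}
Tight analyses of error feedback with contractive compressors appear in \cite{thomsen}, and parameter-agnostic normalized variants in \cite{sadiev}. They rely on a uniform contraction factor, which clipping lacks. Counterexamples for sign and Top-$k$ compression without error feedback are given in \cite{karimireddy,beznosikov}, and Example~\ref{ex} uses the same familiar effect of a compressed average with the wrong sign. Smirnova and Kravatskiy \cite{smirnova} show that error feedback placed after the Muon oracle can diverge, by a different mechanism.

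\subsection{Relation to literature on anytime schedules}
For convex problems, the best rate of a single infinite \alg{GD} schedule was asked for in \cite{kornowski}, and lower bounds appear in \cite{tsai,ye}. There the issue is how much can be gained over a constant stepsize. Here every constant stepsize fails. An exponent $1/3$ also occurs in time-uniform bounds for \alg{SGD} (see the discussion in \cite{peng}), but our setting has no noise. Proposition~\ref{prop:slow} is a variant of the standard slow examples for \alg{GD} \cite{cartis}.

\subsection{Relation to literature on rate limits and curl forces}
The shift update in \eqref{eq:method} is a rate limiter, and rate limits are a known cause of oscillation in feedback control \cite{ackermann}. Our convex counterexample behaves like a particle driven by a non-conservative, or curl, force \cite{berry}. We borrow the use of angular momentum from that setting.

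\section{Schedules that Converge from Every Starting Point}\label{sec:safe}

Let $R_0:=\max\{\tau,B,\sqrt{2LF_0}\}$. Our first result says that any initial phase can be recovered from, provided the later stepsizes are small compared with the distance the method may have traveled. All proofs are in the appendix.

\begin{lemma}[Capture lemma]\label{lem:capture}
Consider an $L$-smooth instance, let $T\ge0$, and put $R:=R_0+L\tau D_T$. If $\gamma_k\le\frac{\tau}{6LR}$ for all $k\ge T$, then clipping is inactive for all $k\ge T+3R/\tau$, and
\[
\sum_{k\ge T}\gamma_k\norm{\nabla f(x_k)}^2\le\frac{6R^2}L .
\]
In particular, $E_K=\cO(1/\Gamma_K)$ if $\Gamma_K\to\infty$.
\end{lemma}

Together with Example~\ref{ex}, this settles the case of constant stepsizes.

\begin{corollary}[Constant stepsize]\label{cor:constant}
With $\gamma_k\equiv\frac\tau{6LR_0}$ we have
$\frac1K\sum_{k<K}\norm{\nabla f(x_k)}^2\le\frac{36R_0^3}{\tau K}$.
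Conversely, for every $R\ge6\tau$ there is an $L$-smooth instance with $R_0=R$ on which every constant stepsize $\gamma\ge\frac{108\tau}{LR_0}$ diverges.
\end{corollary}

The same two ingredients handle all non-increasing schedules.

\begin{theorem}[Criterion]\label{thm:criterion}
Fix $\tau>0$, let $(\gamma_k)$ be non-increasing, and put $\lambda:=\liminf_KD_K/K$.
\begin{itemize}
\item[(i)] If $\lambda<\frac1{4L}$ and $\Gamma_K\to\infty$, then on every $L$-smooth instance clipping is eventually inactive and $E_K=\cO(1/\Gamma_K)$.
\item[(ii)] If $\lambda>\frac9L$ or $\Gamma_K$ is bounded, then $\inf_KE_K>0$ on some $L$-smooth instance.
\end{itemize}
Hence $E_K\to0$ on every instance if and only if $\Gamma_K\to\infty$ and $\lambda=0$.
\end{theorem}

\section{The Best Rate of a Schedule}\label{sec:main}

We first explain the exponent informally, with $L=\tau=1$ and $\gamma_k\le1$. Collecting a total stepsize $S$ takes at least $S$ rounds. In that time the shifts can grow to size $S$, and the iterate can travel a distance $S^2$. Corollary~\ref{cor:constant} then calls for stepsizes of order $S^{-2}$, so doubling the total takes $S^3$ rounds. This suggests $\Gamma_K\approx K^{1/3}$.

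A general schedule could try to avoid this cost by pausing until the shifts catch up and then taking large steps again. Example~\ref{ex} does not exclude this, so we build a hard instance adapted to the schedule. For $\beta>0$, let
\[
A_K(\beta):=\sum_{k<K}\min\{\beta\gamma_k,1\}.
\]

\begin{proposition}[Large schedules climb]\label{prop:climb}
Let $\tau,\beta>0$ and let $m\ge1$ be an integer. Suppose that $A_K(\beta)\ge(K/m)^{1/3}$ for all large $K$. Then there is a $(10^8m\beta)$-smooth instance with $d=1$ and $n=3$ on which $f(x_k)\to+\infty$ and $|f'(x_k)|\ge\tau/3$ for all $k$.
\end{proposition}

\begin{proposition}[Small schedules are slow]\label{prop:slow}
Let $\tau,\beta>0$, and let $0<\epsilon_K\to0$ satisfy $\liminf_K\epsilon_KA_K(\beta)=0$. Then there is a $\beta$-smooth instance with $d=n=1$ on which $\limsup_KE_K/\epsilon_K=\infty$.
\end{proposition}

These two propositions give the lower bounds in our main result.

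\begin{theorem}[Cube-root law]\label{thm:main}
Let $0<\omega_K\to\infty$.
\begin{itemize}
\item[(i)] There is a non-increasing schedule such that $E_K=\cO(\omega_KK^{-1/3})$ for every $\tau$ and every instance.
\item[(ii)] For every schedule and every $\tau$, there is an instance with $\limsup_KK^{1/3}E_K=\infty$.
\item[(iii)] For every schedule, every $\tau$ and every $L$, there is an $L$-smooth instance with $\limsup_K\omega_KK^{1/3}E_K=\infty$.
\end{itemize}
The instances in (ii) and (iii) have $d=1$ and $n\le3$.
\end{theorem}

By (ii), the factor $\omega_K$ in (i) cannot be removed. Part (iii) separates clipping from contractive compression. Given $L$ and the parameter of the operator, \alg{EF21} has exponent $1$, whereas \alg{Clip21-GD} has exponent $1/3$.

\section{Adding Convexity}\label{sec:convex}

If all $f_i$ are convex and minimized at the origin, no clipped negative gradient points away from the origin, so the mechanism of Example~\ref{ex} is unavailable. However, normalized gradients need not form a gradient field, and their average can circulate around the minimizer. The shifts accumulate this circulation and drive the iterates outward.

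\begin{theorem}[Divergence with convex clients]\label{thm:convex}
For every $\kappa>1$ there are a constant $C$ and two families of $1$-strongly convex, $\kappa$-smooth functions, all minimized at the origin:
\begin{itemize}
\item[(a)] seven functions on $\R^2$, for which we put $P:=\R^2$;
\item[(b)] eight quadratics on $\R^3$, for which we put $P:=\R^2\times\{0\}$.
\end{itemize}
For either family, any $\tau>0$ and $x_0\in P$, we have $\norm{x_k}\ge\tau k$ for all $k$ in each of the following cases.
\begin{itemize}
\item[(i)] For some integer $T\ge C$, we have $\gamma_k\ge C/k$ for all $k\ge T$, and $\norm{x_0}\ge\tau(D_T+CT)$.
\item[(ii)] The schedule is non-increasing, $\Gamma_K/K^{2/5}\to\infty$, and $\norm{x_0}$ is large enough.
\end{itemize}
\end{theorem}

The functions do not depend on the stepsizes, so (i) also applies to stepsizes chosen during the run. For family (a), the method diverges from every starting point outside a ball.

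Here the instability is caused by error feedback itself. Consider plain clipped \alg{GD}, $x^+=x-\frac1{\kappa n}\sum_ic_i$ with $c_i=\clip_\tau(\nabla f_i(x))$. Cocoercivity gives $\langle c_i,x\rangle\ge\norm{c_i}^2/\kappa$, so $\norm{x^+}^2\le\norm x^2-\frac1{\kappa^2n}\sum_i\norm{c_i}^2$. Since $\norm{c_i}\ge\min\{\tau,\norm x\}$, this method converges from every starting point.

\section{Conclusions, Limitations and Extensions}

The dependence of the \alg{Clip21-GD} stepsize on the starting point is necessary for the $\cO(1/K)$ rate, and the best schedule without it has exponent $1/3$.

The cube-root law concerns schedules that know neither the horizon nor the iterates. If $K$ is known, the constant stepsize $1/\omega_K$ gives $\cO(\omega_K/K)$ by Lemma~\ref{lem:capture}. If the server enforces $\norm{x_{k+1}-x_k}\le\tau/(2L)$, in the spirit of \cite{shulgin}, then \eqref{eq:res} switches clipping off within $2B/\tau$ steps. Our lower bound gives a reason to use such a safeguard. The results are worst-case and we report no experiments. We have not optimized the constants, and the one in Theorem~\ref{thm:main}(i) can grow very quickly with $R_0/\tau$.

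Two questions remain open for convex clients. The largest safe growth exponent of $\Gamma_K$ for non-increasing schedules lies between $1/3$ and $2/5$, and we do not know its value. We also do not know whether a single convex client can cause divergence for every constant stepsize.

\appendix
\part*{Appendix}

\section{Basic Inequalities and Useful Facts}

Write $s_+:=\max\{s,0\}$.

\paragraph{Shifts.} The vector $v_k^i$ lies on the segment from $v_{k-1}^i$ to $\nabla f_i(x_k)$, within distance $\tau$ of $v_{k-1}^i$. Therefore
\begin{equation}\label{eq:basic}
\norm{v_k^i}\le\max_{j\le k}\norm{\nabla f_i(x_j)},\qquad\norm{v_k^i}\le\tau(k+1),\qquad\norm{x_k-x_0}\le\tau D_k .
\end{equation}

\paragraph{Residuals.} Let $e_k^i:=\norm{\nabla f_i(x_k)-v_{k-1}^i}$. Since $\norm{\nabla f_i(x_k)-v_k^i}=(e_k^i-\tau)_+$, the triangle inequality gives, as in \cite{clip21},
\begin{equation}\label{eq:res}
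e_{k+1}^i\le(e_k^i-\tau)_++L\norm{x_{k+1}-x_k}.
\end{equation}

\paragraph{Function gap.} Let $\rho(x):=\sqrt{2L(f(x)-f_{\inf})}$. Smoothness gives the standard bound $\norm{\nabla f(x)}\le\rho(x)$. Inserting it into $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\norm{y-x}^2$ shows that $\rho$ is $L$-Lipschitz.

\paragraph{Scaling.} Let $(x_k,v_k^i)$ be a run with threshold $1$ and stepsizes $\gamma_k$, and let $c,\tau>0$. Then $(c\tau x_k,\tau v_k^i)$ is the run with threshold $\tau$ and stepsizes $c\gamma_k$ on the functions $c\tau^2f_i(\cdot/(c\tau))$. The smoothness constant is divided by $c$, and the gradients at the iterates are multiplied by $\tau$.

\section{Proofs for Section~\ref{sec:safe}}

\subsection{Proof of Lemma~\ref{lem:capture}}
By \eqref{eq:basic}, the quantities $\norm{\nabla f_i(x_k)}$, $\norm{v_k^i}$ and $\rho(x_k)$ are at most $R$ for $k\le T$. In particular, $e_T^i\le2R$. Let $J:=\lfloor3R/\tau\rfloor$.

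\paragraph{Step 1: Clipping switches off.} We show by induction that $L\norm{x_{k+1}-x_k}\le\tau/3$ for $T\le k\le T+J$. If this holds for the steps from $T$ to $k-1$, then $\rho$ and all local gradient norms are at most $R+J\tau/3\le2R$ up to time $k$. Thus $\norm{v_k}\le2R$ and $L\gamma_k\norm{v_k}\le\tau/3$, as required.

By \eqref{eq:res}, $e^i_{k+1}\le\max\{\tau/3,\,e_k^i-2\tau/3\}$ for these $k$. Hence $e^i_{T+J}\le\max\{\tau/3,\,2R-2J\tau/3\}\le\tau$. Moreover,
\[
\sum_{k=T}^{T+J-1}\gamma_k\norm{\nabla f(x_k)}^2\le J\cdot\frac\tau{6LR}\cdot4R^2\le\frac{2R^2}L .
\]

\paragraph{Step 2: Clipping stays off.} Suppose that $k\ge T+J$, that $\rho(x_k)\le2R$, and that $e_k^i\le\tau$ for all $i$. This holds for $k=T+J$. Then $v_k=\nabla f(x_k)$, and $\gamma_k\le1/L$ gives
\[
f(x_{k+1})\le f(x_k)-\frac{\gamma_k}2\norm{\nabla f(x_k)}^2 .
\]
So $\rho(x_{k+1})\le2R$, and $e_{k+1}^i\le2RL\gamma_k\le\tau$ by \eqref{eq:res}. The hypothesis therefore persists. Telescoping gives $\sum_{k\ge T+J}\gamma_k\norm{\nabla f(x_k)}^2\le\rho(x_{T+J})^2/L\le4R^2/L$. Adding the two sums proves the bound, which implies $(\Gamma_K-\Gamma_T)E_K\le6R^2/L$. \qed

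\subsection{Proof of Corollary~\ref{cor:constant}}
The first statement is Lemma~\ref{lem:capture} with $T=0$. For the second, take Example~\ref{ex} with $x_0=R/L$, so that $B=R$ and $\sqrt{2LF_0}=R/3$. Condition \eqref{eq:ex} reads
\[
R/\tau+L\gamma k(k+1)/6\ge3(k+1).
\]
This is clear if $3(k+1)\le R/\tau$. Otherwise $k>R/(3\tau)-1\ge R/(6\tau)$, and so $L\gamma k/6\ge3$. \qed

\subsection{Proof of Theorem~\ref{thm:criterion}}
(i) Choose $T\ge12R_0/\tau$ with $D_T\le T/(4L)$. Monotonicity gives $D_T\ge\gamma_TT^2/2$, so $\gamma_k\le1/(2LT)$ for $k\ge T$. Also $R=R_0+L\tau D_T\le\tau T/3$. Hence $\gamma_k\le\tau/(6LR)$ for $k\ge T$, and Lemma~\ref{lem:capture} applies.

(ii) If $\lambda>9/L$, then \eqref{eq:ex} holds for all large $x_0$. If $\Gamma_K\le\Gamma<\infty$ for all $K$, take $n=d=1$, $f'(x)=\clip_\tau(Lx)$ and $x_0=\tau/L+\tau\Gamma$. Then $f'(x_k)=\tau$ for all $k$. \qed

\section{Proofs for Section~\ref{sec:main}}

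\subsection{Claims}
In this subsection $a_k:=\min\{\gamma_k,1\}$ and $A_K:=A_K(1)$, and we assume that $A_K\ge(K/m)^{1/3}$ for all large $K$.

A \emph{profile} is a $1$-Lipschitz function $r$ on $[1,\infty)$ with $\sqrt x\le r(x)\le x$. Its \emph{trajectory} is defined by $x_0=1$, $V_{-1}=0$ and
\[
V_k=V_{k-1}+\clip_1(r(x_k)-V_{k-1}),\qquad x_{k+1}=x_k+\gamma_kV_k .
\]
This is \eqref{eq:method} for a single client with derivative $-r$ and shift $-V_k$. We will repeatedly use
\begin{equation}\label{eq:V}
\min\{V_{k-1}+1,\,r(x_k)\}\le V_k\le\max\{V_{k-1}-1,\,r(x_k)\}.
\end{equation}

\begin{claim}\label{cl:growth}
The trajectory of any profile is non-decreasing and satisfies $V_k\ge1$ and $A_k<3\sqrt{x_k}$ for all $k\ge0$. In particular, $x_k\to\infty$.
\end{claim}
\begin{proof}
Let $\sigma_k:=1+A_k/3$. We show that $x_k\ge\sigma_k^2$ and $V_k\ge\sigma_k$. Both hold for $k=0$. If they hold for $k$, then
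\[
x_{k+1}\ge\sigma_k^2+a_k\sigma_k\ge(\sigma_k+a_k/3)^2=\sigma_{k+1}^2,
\]
and \eqref{eq:V} gives $V_{k+1}\ge\min\{\sigma_k+1,\sqrt{x_{k+1}}\}\ge\sigma_{k+1}$.
\end{proof}

The next claim is where the exponent $1/3$ enters. At every scale $X$, we can make the trajectory cross an interval of length $X$ in $\cO(X)$ steps.

\begin{claim}[Fast crossing]\label{cl:cross}
Let $S$ be a positive integer such that $K^\star:=512mS^3$ satisfies $A_{K^\star}\ge8S$, as is true for all large $S$. Put $X:=S^2$ and $N:=513mX$. Let $r$ be a profile with $r(x)=\sqrt x$ for $x\ge X$. Then there are a profile that agrees with $r$ outside $(X,25X)$ and an open interval $I\subset(X,25X)$ of length $X$ such that the new trajectory has $x_k\in I$ for at most $N$ indices $k$.
\end{claim}
\begin{proof}
For $y\in[X,16X]$, define
\[
r_y(x):=\max\{r(x),\ 2X-|x-y-2X|\}.
\]
This is a profile. It agrees with $r$ outside $(y,y+4X)$, and $r_y\ge X$ on $[y+X,y+3X]$. Denote its trajectory by $x_k(y)$. For each $k$, this is a continuous function of $y$.

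Suppose that the conclusion fails for every $r_y$. Then each interval $(z,z+X)$ with $z\in[X,24X]$ contains more than $N$ iterates of each of these trajectories. By monotonicity,
\begin{equation}\label{eq:stuck}
x_k(y)\le z\quad\Longrightarrow\quad x_{k+N+1}(y)<z+X\qquad(X\le z\le24X).
\end{equation}
Let $t$ be the first index with $x_t(y)>X$, which does not depend on $y$. Let $p$ be the first index with $x_p(X)>2X$, and $q$ the first index with $x_q(16X)>16X$. Applying \eqref{eq:stuck} at the indices $t-1$, $p-1$ and $q-1$ gives
\begin{equation}\label{eq:three}
x_{t+X}(y)<2X\ \text{ for all }y,\qquad x_{p+X}(X)<3X,\qquad x_q(16X)<17X .
\end{equation}
In particular, $p,q>t+X$.

\emph{Step 1: Windows have small total stepsize.} Let $p\le k\le q$. Then $x_k(y)-y$ is larger than $X$ at $y=X$ and smaller than $X$ at $y=16X$. So $x_k(y)=y+X$ for some $y$. By \eqref{eq:stuck}, this trajectory stays in $[y+X,y+2X)$ at times $k,\dots,k+N$. Since $r_y\ge X$ there, \eqref{eq:V} gives $V_j\ge X$ for $k+X\le j\le k+N$. The distance covered is less than $X$, and therefore
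\begin{equation}\label{eq:window}
\sum_{j=k+X}^{k+N-1}\gamma_j<1\qquad\text{for every }p\le k\le q .
\end{equation}

\emph{Step 2: There are few windows.} Let $K:=\min\{q,K^\star\}$. Each window in \eqref{eq:window} has at least $512mX$ indices, and $K\le512mXS$. So at most $S$ of these windows cover the indices $p+X\le j<K$, and $\sum_{p+X\le j<K}\gamma_j\le S$. By Claim~\ref{cl:growth} and \eqref{eq:three}, $A_{p+X}<3\sqrt{3X}<6S$. Thus $A_K<7S<A_{K^\star}$, which forces $K=q$. Hence
\[
\sum_{p+X\le j<q}\gamma_j\le S .
\]

\emph{Step 3: Contradiction.} On the trajectory with $y=X$, the profile is at least $S$ from time $t$ on, so $V_j\ge S$ for $j\ge t+X$. This trajectory moves by less than $2X$ between the times $t+X$ and $p+X$. Hence $\sum_{t+X\le j<p+X}\gamma_j<2S$, and Step 2 gives
\[
\sum_{t+X\le j<q}\gamma_j<3S .
\]
On the trajectory with $y=16X$, we have $V_{t-1}\le X$, because $r\le X$ on $[1,X]$. Also $r_y(x_j)=\sqrt{x_j}\le4S$ for $t\le j<q$. By \eqref{eq:V}, $V_j\le4S$ for $t+X\le j<q$. Therefore $x_q(16X)<2X+4S\cdot3S=14X$, contradicting the definition of $q$.
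\end{proof}

\subsection{Proof of Proposition~\ref{prop:climb}}
By scaling, we may assume that $\beta=\tau=1$. Put $\ell:=4\cdot10^6m$. We construct a $2\ell$-smooth instance with the required behavior for the stepsizes $3\gamma_k$. Scaling with $c=1/3$ then gives an instance for the stepsizes $\gamma_k$ with smoothness constant $6\ell\le10^8m$.

\paragraph{Step 1: The driving client.} Start from $r(x)=\sqrt x$ and apply Claim~\ref{cl:cross} successively with $S=5^jS_0$, $j=0,1,\dots$, where $S_0$ is large. Write $X_j:=25^jS_0^2$ and $N_j:=513mX_j$, and let $I_j\subset(X_j,X_{j+1})$ be the interval found at stage $j$. Later stages change the profile only to the right of $X_{j+1}$, so they do not affect the iterates in $I_j$. In the limit we obtain a profile $r$ whose trajectory $(x_k,V_k)$ has at most $N_j$ indices with $x_k\in I_j$, for every $j$. Set $f_1'=-r$ on $[1,\infty)$ and $f_1'=-1$ on $(-\infty,1]$.

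\paragraph{Step 2: Two clients that cancel.} Let $h_j(x):=\ell\operatorname{dist}(x,\R\setminus I_j)$. Choose $b_j\in[N_j,3N_j]$ such that
\begin{equation}\label{eq:offset}
|h_j(x_k)-r(x_k)-b_j|\ge1\qquad\text{whenever }x_k\in I_j .
\end{equation}
This is possible because $N_j$ open intervals of length $2$ cannot cover a closed interval of length $2N_j$. Put $u_j:=(h_j-b_j)_+$.

Let $f_2'=f_3'=0$ outside $\bigcup_jI_j$. We define these derivatives on $I_0,I_1,\dots$ in turn, computing the shifts $v_k^2,v_k^3$ along the already fixed sequence $(x_k)$. Consider the shift of client $2$ after the last iterate to the left of $I_j$. If it is nonpositive, set $(f_2',f_3')=(h_j+u_j,\,-h_j)$ on $I_j$. Otherwise set $(f_2',f_3')=(-h_j,\,h_j+u_j)$. Both derivatives are $2\ell$-Lipschitz on $\R$.

We show by induction that $v_k^2+v_k^3=0$ for all $k$. If $f_2'(x_k)=-f_3'(x_k)$, the inductive step follows because $\clip_1$ is odd. Otherwise, $x_k\in I_j$ and $u_j(x_k)>0$ for some $j$, so $h_j(x_k)>N_j$. Let $w$ be the shift at time $k-1$ of the client with derivative $h_j+u_j$. This client's shift was nonpositive on arrival at $I_j$, and at most $N_j-1$ updates have been made since. Thus $w\le N_j-1$ and $h_j(x_k)-w>1$. The two updates are
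\[
\clip_1\big(h_j(x_k)+u_j(x_k)-w\big)=1\qquad\text{and}\qquad\clip_1\big(-h_j(x_k)+w\big)=-1,
\]
which completes the induction.

Consequently $v_k=-V_k/3$, and $(x_k)$ is the run of \alg{Clip21-GD} on $f_1,f_2,f_3$ with stepsizes $3\gamma_k$.

\paragraph{Step 3: The objective grows.} On $[1,\infty)$ we have $3f'=-r+\sum_ju_j$. Since $b_j\le1539mX_j\le\ell X_j/4$,
\[
\int u_j=\frac{(\ell X_j/2-b_j)^2}{\ell}\ge\frac{\ell X_j^2}{16}\ge250000\,X_j^2 .
\]
For $X_{j+1}\le x\le X_{j+2}=625X_j$, we have $\int_1^xr\le x^2/2<200000\,X_j^2$. Hence $3(f(x)-f(1))\ge50000\,X_j^2$ for such $x$, and $f(x)\to+\infty$ as $x\to+\infty$. On $(-\infty,1]$, $f$ is decreasing. So $f$ is bounded below, and $f(x_k)\to+\infty$ by Claim~\ref{cl:growth}.

Finally, if all $u_j$ vanish at $x_k$, then $3|f'(x_k)|=r(x_k)\ge1$. Otherwise $3|f'(x_k)|\ge1$ by \eqref{eq:offset}. \qed

\subsection{Proof of Proposition~\ref{prop:slow}}
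By scaling, assume that $\beta=\tau=1$, and again write $a_k=\min\{\gamma_k,1\}$ and $A_K=A_K(1)$. Choose $K_1<K_2<\cdots$ with $j\epsilon_{K_j}(A_{K_j}+3)\le2^{-j}$. Define $g_k>0$ by
\[
g_k^2:=\sum_{j\ge1}j\epsilon_{K_j}\exp\big(-(A_k-A_{K_j})_+\big).
\]
Then $g_k\le1$, $e^{-a_k/2}g_k\le g_{k+1}\le g_k$, and $g_k^2\ge j\epsilon_{K_j}$ for $k\le K_j$. Since $a_k\le1$, comparison with an integral gives $\sum_{k\ge K}a_ke^{-(A_k-A_K)}\le e$ for every $K$. It follows that $\sum_ka_kg_k^2\le1$.

Let $x_0=0$ and $x_{k+1}=x_k+\gamma_kg_k$. Then $0\le g_k-g_{k+1}\le x_{k+1}-x_k$. Define
\[
f'(x):=\inf_k\{|x-x_k|-g_k\}\quad(x\ge0),\qquad f'(x):=-g_0\quad(x<0).
\]
This function is $1$-Lipschitz and satisfies $f'(x_k)=-g_k$. On $[x_k,x_{k+1}]$ we have $f'(x)\ge\min\{x-x_k,\,x_{k+1}-x\}-g_k$. So the negative part of $f'$ has integral at most $\min\{\gamma_kg_k^2,g_k^2\}=a_kg_k^2$ over this interval. If $x_k\to x_\infty<\infty$, then $f'(x)\ge x-x_\infty-1$ for $x\ge x_\infty$. Hence $f$ is bounded below.

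As $0<g_k\le1$, clipping is always inactive, and $(x_k)$ is the run of \alg{Clip21-GD} on $f$. It satisfies $E_{K_j}\ge j\epsilon_{K_j}$ for all $j$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
(i) Let $T_0=0$ and $s_0=1$. For $j\ge1$, choose an integer $T_j>T_{j-1}$ such that $\omega_K^3\ge j/s_{j-1}^2$ for all $K\ge T_j$, and put $s_j:=1/(jT_j^2)$. Define
\[
\gamma_k:=s_j\qquad\text{for }T_j\le k<T_{j+1}.
\]
This schedule is non-increasing and $D_{T_j}\le T_j^2$. For any $\tau$ and any instance, $s_j(R_0+L\tau D_{T_j})\to0$. So Lemma~\ref{lem:capture} applies with $T=T_j$ for some $j$. For $j\ge1$ and $T_j\le K<T_{j+1}$,
\[
\Gamma_K\ge\max\{s_{j-1}T_j,\ s_jK\}\ge\big(s_{j-1}^2T_j^2\,s_jK\big)^{1/3}=\big(s_{j-1}^2K/j\big)^{1/3}\ge K^{1/3}/\omega_K .
\]
Thus $E_K=\cO(1/\Gamma_K)=\cO(\omega_KK^{-1/3})$. Here we may assume $\Gamma_K\to\infty$, by first replacing $\omega_K$ with $\min\{\omega_K,K^{1/6}\}$.

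(ii) If $\liminf_KK^{-1/3}A_K(1)>0$, apply Proposition~\ref{prop:climb} with $\beta=1$ and a large $m$. Otherwise apply Proposition~\ref{prop:slow} with $\beta=1$ and $\epsilon_K=K^{-1/3}$.

(iii) Let $\beta=10^{-8}L$. If $A_K(\beta)\ge K^{1/3}$ for all large $K$, apply Proposition~\ref{prop:climb} with $m=1$. Otherwise apply Proposition~\ref{prop:slow} with $\epsilon_K=K^{-1/3}/\omega_K$. In both cases the instance is $L$-smooth. \qed

\section{Proofs for Section~\ref{sec:convex}}

For vectors in $\R^2$ or $\R^3$, let $x\wedge v:=x^{(1)}v^{(2)}-x^{(2)}v^{(1)}$. Note that $|x\wedge v|\le\norm x\norm v$.

\subsection{Claims}

\begin{claim}[Circulating gradients]\label{cl:curl}
For every $\kappa>1$ there are $\delta\in(0,1)$ and families of the forms (a) and (b) in Theorem~\ref{thm:convex} with the following properties. The gradients are positively homogeneous of degree one, runs started in $P$ stay in $P$, and
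\begin{equation}\label{eq:torque}
\frac1n\sum_{i=1}^nx\wedge\frac{\nabla f_i(x)}{\norm{\nabla f_i(x)}}\ge2\delta\norm x\qquad\text{for all }x\in P\setminus\{0\}.
\end{equation}
\end{claim}
\begin{proof}
Let $\epsilon>0$ be small. We use the fact that the average of a trigonometric polynomial of degree less than $q$ over $q$ equally spaced shifts equals its mean value.

(a) Let $\theta$ be the polar angle of $x$, and let $\mathbf e_r,\mathbf e_\theta$ be the radial and tangential unit vectors. Put
\[
\phi(x):=\tfrac12\norm x^2e^{2\epsilon\psi(\theta)},\qquad\psi(\theta):=-\sin\theta-\tfrac12\sin2\theta .
\]
Then $\nabla\phi(x)=\norm xe^{2\epsilon\psi}(\mathbf e_r+\epsilon\psi'\mathbf e_\theta)$. The function $\phi$ is $C^1$ on $\R^2$. Away from the origin, its Hessian is homogeneous of degree zero and equals $I+\cO(\epsilon)$ uniformly. Moreover,
\[
\mathbf e_r\wedge\frac{\nabla\phi}{\norm{\nabla\phi}}=\frac{\epsilon\psi'}{\sqrt{1+\epsilon^2\psi'^2}}=\epsilon\psi'-\tfrac12\epsilon^3\psi'^3+\cO(\epsilon^5).
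\]
The polynomials $\psi'$ and $\psi'^3=-(\cos\theta+\cos2\theta)^3$ have degree at most $6$ and mean values $0$ and $-3/4$. Take the rotations of $\phi$ by the angles $2\pi j/7$, $j=0,\dots,6$. For them, the left side of \eqref{eq:torque} equals $(\frac38\epsilon^3+\cO(\epsilon^5))\norm x$.

(b) Let
\[
H_\pm:=\begin{pmatrix}1+\epsilon&0&\pm\epsilon\\0&1-\epsilon&\pm\epsilon\\\pm\epsilon&\pm\epsilon&1\end{pmatrix}.
\]
For $x=(\cos\theta,\sin\theta,0)$ and $\varphi:=2\theta$,
\begin{align*}
x\wedge\frac{H_\pm x}{\norm{H_\pm x}}&=\frac{-\epsilon\sin\varphi}{\sqrt{1+2\epsilon\cos\varphi+\epsilon^2(2+\sin\varphi)}}\\
&=-\epsilon\sin\varphi+\epsilon^2\sin\varphi\cos\varphi+\epsilon^3\big(\sin\varphi+\tfrac12\sin^2\varphi-\tfrac32\sin\varphi\cos^2\varphi\big)+\cO(\epsilon^4).
\end{align*}
Take the rotations of $\frac12x^\top H_\pm x$ about the third axis by the angles $j\pi/4$, $j=0,\dots,3$. These shift $\varphi$ by the multiples of $\pi/2$, so the left side of \eqref{eq:torque} equals $(\frac14\epsilon^3+\cO(\epsilon^4))\norm x$. The eight clients form four pairs whose gradients on $P$ are mirror images in $P$. By induction the same holds for their shifts, so $v_k$ and $x_k$ stay in $P$.

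In both cases the functions are $(1-\cO(\epsilon))$-strongly convex and $(1+\cO(\epsilon))$-smooth. Fix a small $\epsilon$ and multiply them by a common constant to make them $1$-strongly convex and $\kappa$-smooth. This does not affect \eqref{eq:torque}.
\end{proof}

Fix one of these families. By homogeneity, we may assume that $\tau=1$. Define the angular momentum $M_k:=x_k\wedge v_{k-1}$, so that $M_0=0$. Call $x_k$ \emph{far} if $\norm{x_k}\ge2(k+1)/\delta$.

\begin{claim}\label{cl:mom}
If $x_k$ is far, then $M_{k+1}\ge M_k+\delta\norm{x_k}$. If $k\ge1$ and $M_k\ge4k^2/\delta$, then $x_k$ is far.
\end{claim}
\begin{proof}
Let $x_k$ be far, and put $g:=\nabla f_i(x_k)$ and $v:=v_{k-1}^i$. Then $\norm g\ge\norm{x_k}$ and $\norm v\le k$, so $\norm{g-v}>1$ and
\[
\norm{\clip_1(g-v)-\frac g{\norm g}}=\norm{\frac{g-v}{\norm{g-v}}-\frac g{\norm g}}\le\frac{2\norm v}{\norm g}\le\delta .
\]
Since $x_{k+1}-x_k$ is parallel to $v_k$, we have $M_{k+1}=x_k\wedge v_k=M_k+x_k\wedge(v_k-v_{k-1})$. By \eqref{eq:torque}, the last term is at least $\delta\norm{x_k}$. The second statement follows from $M_k\le k\norm{x_k}$.
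\end{proof}

\begin{claim}[Doubling]\label{cl:double}
Let $C_1:=2^{23}\delta^{-4}$ and $T\ge64/\delta$. Suppose that $M_T\ge\mu\ge16T^2/\delta$. Then $x_k$ is far and $M_k\ge\mu$ for $T\le k\le2T$. If also $\gamma_k\ge C_1\mu/T^3$ for $T\le k<2T$, then $M_{2T}\ge8\mu$.
\end{claim}
\begin{proof}
The first statement follows from Claim~\ref{cl:mom} by induction. For the second, suppose that $M_{2T}<8\mu$. Then Claim~\ref{cl:mom} gives
\begin{equation}\label{eq:small}
\sum_{j=T}^{2T-1}\norm{x_j}<8\mu/\delta .
\end{equation}
So some $k\in[T,3T/2)$ has $\norm{x_k}\le16\mu/(\delta T)$, and hence $\norm{v_{k-1}}\ge M_k/\norm{x_k}\ge\delta T/16$.

Put $w:=v_{k-1}/\norm{v_{k-1}}$ and $s:=\lfloor\delta T/64\rfloor$. Then $s\ge\delta T/128$ and $k+2s\le2T$. The average shift changes by at most $1$ per step, so $\langle v_j,w\rangle\ge4s-2s=2s$ for $k\le j<k+2s$. Therefore, for $k\le j<k+s$,
\[
\norm{x_j}+\norm{x_{j+s}}\ge\langle x_j-x_{j+s},w\rangle\ge2s^2C_1\mu/T^3 .
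\]
Summing over these $j$ shows that the left side of \eqref{eq:small} is at least $2s^3C_1\mu/T^3\ge2^{-20}\delta^3C_1\mu=8\mu/\delta$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:convex}}
It suffices to show that all iterates are far. Let $C:=32C_1/\delta$. If $T\ge1$ and $\norm{x_0}\ge D_T+CT$, then $x_0,\dots,x_{T-1}$ are far by \eqref{eq:basic}, and Claim~\ref{cl:mom} gives
\begin{equation}\label{eq:start}
M_T\ge\delta T(\norm{x_0}-D_T).
\end{equation}

\paragraph{Case (i).} By \eqref{eq:start}, $M_T\ge\delta CT^2\ge\mu:=16T^2/\delta$. For $T\le k<2T$, we have $\gamma_k\ge C/(2T)=C_1\mu/T^3$. By Claim~\ref{cl:double}, the iterates are far up to time $2T$, and $M_{2T}\ge16(2T)^2/\delta$. Now repeat this step with $2T,4T,\dots$ in place of $T$.

\paragraph{Case (ii).} Let $Q_T:=\max_{1\le j\le T}j^3\gamma_j$. We first check that $Q_T/T^2\to\infty$. Otherwise $Q_T\le cT^2$ for some $c$ and infinitely many $T$. For such $T$ and $1\le j\le T$, we have $\gamma_j\le\min\{\gamma_0,cT^2/j^3\}$. Splitting the sum at $j=T^{2/3}$ gives $\Gamma_T=\cO(T^{2/3})$. Also $\gamma_j\le c/T$ for $j\ge T$. So $K=\lceil T^{5/3}\rceil$ satisfies $\Gamma_K=\cO(T^{2/3})=\cO(K^{2/5})$, contrary to the assumption.

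Put $\mu_T:=Q_{2T}/(64C_1)$. Choose $T_0\ge64/\delta$ such that $\mu_T\ge16T^2/\delta$ for all $T\ge T_0$. For such $T$, we show that $M_T\ge\mu_T$ implies $M_{2T}\ge\mu_{2T}$.

If $\mu_{2T}=\mu_T$, this is the first part of Claim~\ref{cl:double}. Otherwise, some $j\in(2T,4T]$ has $j^3\gamma_j=Q_{4T}>Q_{2T}$. By monotonicity, $\gamma_k\ge Q_{2T}/(64T^3)=C_1\mu_T/T^3$ for $k<2T$, and $Q_{4T}\le8(2T)^3\gamma_{2T}\le8Q_{2T}$. The second part of Claim~\ref{cl:double} now gives $M_{2T}\ge8\mu_T\ge\mu_{2T}$.

By \eqref{eq:start}, $M_{T_0}\ge\mu_{T_0}$ when $\norm{x_0}$ is large enough. Induction over $T=T_0,2T_0,4T_0,\dots$ and Claim~\ref{cl:double} show that all iterates are far. \qed

\end{document}
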